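# OCCAM'S RAZOR FOR A VOTE OF k HYPOTHESES

Claude

*Autonomous unpublished manuscript*

An Occam-algorithm with parameters $c\ge 1$ and $0<\alpha<1$ is known to learn, with constant confidence, from $O((n^c/\varepsilon)^{1+\lambda})$ observations, where $\lambda=\alpha/(1-\alpha)$. We show that, for each fixed $k$, a suitable vote among the results of $k$ calls to the algorithm achieves the exponent $1+\lambda/W_k$ for $1/\varepsilon$. Here $W_k=k-\log_{1/\alpha}k+O_\alpha(1)$ is the value of an explicit finite optimization problem. If nonuniformly secure one-way functions exist and $c,\alpha$ are rational, then on some class no polynomial-time learner that outputs a Boolean function of $k$ members of the class achieves a smaller exponent of either $n$ or $1/\varepsilon$.

*Keywords:* Machine learning, Occam's Razor, boosting, sample size, one-way functions

> "It is futile to do with more what can be done with fewer"
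> William of Occam

## 1. Introduction

Occam's Razor recommends a short explanation of the data. Blumer, Ehrenfeucht, Haussler and Warmuth [4] showed that the explanation need not be the shortest one. An efficient method whose explanations grow like a fractional power of the sample size already learns in the sense of Valiant [16]. This tolerance has a price, for the number of observations required then grows faster than the reciprocal of the error. Boosting removes the price [9], but it replaces the single explanation by a committee whose size grows without bound as the error decreases. One may therefore ask what can be achieved when the number of explanations is not to be multiplied beyond a fixed limit $k$.

We answer this question at the level of exponents. We give a vote of $k$ hypotheses that reduces the excess in the exponent of $1/\varepsilon$ by a factor $W_k$, which is asymptotic to $k$. The earlier boosting methods with equal votes [7,13] correspond to the factor $\lceil k/2\rceil$. The gain comes from training the voters on samples of very different sizes and consulting them in a particular order. We then show, assuming one-way functions secure against polynomial-size circuits, that $W_k$ is the best factor that can be guaranteed for all classes. This lower bound applies to every polynomial-time learner whose output is a Boolean function of $k$ members of the class, whether or not it uses the Occam-algorithm. Its case $k=1$ shows that the exponents in [4] are optimal for learners that must output a member of the class.

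## 2. The Razor applied k times

Let $H$ be a class of functions from a countable domain $X$ to a finite range. Its members have binary *codes*, which can be evaluated in polynomial time. The *complexity* of a function is the length of its shortest code. An *observation* of the target $f\in H$ is a pair $(x,f(x))$, where $x$ is drawn independently from an unknown distribution $P$. The *error* of $h$ is $P(h\ne f)$, and $\mathbf E$ denotes expectation under $P$.

As in [4], an *Occam-algorithm* with parameters $c$ and $\alpha$ runs in polynomial time and, from any $s\ge1$ labeled points of a function of complexity at most $n$, finds a hypothesis in $H$ that agrees with them and has complexity at most $n^cs^\alpha$. Throughout, $c\ge1$, $0<\alpha<1$, $0<\varepsilon,\delta<1$, and

$$\lambda=\frac{\alpha}{1-\alpha},\qquad d=n^{c/(1-\alpha)}.$$

In this notation, the theorem of [4] says that one call on

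$$O\big(\ln(1/\delta)/\varepsilon+d\,\varepsilon^{-1-\lambda}\big)\tag{1}$$

observations gives error at most $\varepsilon$ with probability at least $1-\delta$. We begin with a weighted form of the counting argument behind (1). For $\omega:X\to[0,1]$, put $\mathrm{err}_\omega(h)=\mathbf E[\omega\,1_{h\ne f}]$.¹

**2.1. Lemma.** *Let $f$ have complexity at most $n$, and suppose that $\omega(x)$ can be computed from $(x,f(x))$. Let $0<p\le1$ and $\tau>0$. With one call to the Occam-algorithm and at most*

$$1+\big(d\,p^{-\lambda}+4\ln(4/\delta)+1\big)/\tau$$

*observations, we can produce a hypothesis $h$ such that, with probability at least $1-\delta$,*

$$\mathrm{err}_\omega(h)\le\max\{p\,\mathbf E\omega,\ \tau\}.$$

**Proof.** Let $s=\lceil(dp^{-\lambda}+4\ln(4/\delta))/p\rceil$ and $M=\lceil ps/\tau\rceil$. Draw observations, keeping each with probability $\omega(x)$, until $s$ have been kept or $M$ have been drawn. Apply the Occam-algorithm to those kept, or to the first observation if none was kept. Since $s\ge dp^{-1/(1-\alpha)}$, the result has complexity at most

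$$n^cs^\alpha=s(d/s)^{1-\alpha}\le ps.$$

Fix a hypothesis $h$ that violates the required inequality, and imagine that the drawing continues forever. The probability that $h$ agrees with the first $s$ observations kept is $(1-\mathrm{err}_\omega(h)/\mathbf E\omega)^s\le e^{-ps}$. The probability that it agrees with all those kept among the first $M$ is $(1-\mathrm{err}_\omega(h))^M\le e^{-ps}$. One of these events must occur if $h$ is the output. Fewer than $2^{ps+1}$ hypotheses have complexity at most $ps$, so the probability of failure is at most $4(2/e)^{ps}\le4e^{-ps/4}\le\delta$. □

We next describe the vote. Hypotheses $h_1,\dots,h_k$ have *weights* $w_1,\dots,w_k\ge0$, and there is a *quota* $W>0$. At a point $x$ they are consulted in the order $h_1,h_2,\dots$, and each adds its weight to the value it predicts. The first value to collect weight at least $W$ wins. If none does, the result is $h_1(x)$.

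Write $[j]=\{1,\dots,j\}$ and $w(E)=\sum_{i\in E}w_i$. A *split* of $[j]$ is an ordered pair $(E,G)$ of complementary subsets, possibly empty. It is *open* if $w(E)<W$ and $w(G)<W$.

**2.2. Definition.** The weights $w_1,\dots,w_k$ are *admissible* for the quota $W$ if:

(i) no split of $[k]$ is open, and

(ii) for $1\le j\le k$, every open split $(E,G)$ of $[j-1]$ satisfies $w(E)\ge\lambda(w_j-1)$.

We denote by $W_k$ the largest quota for which some $k$ weights are admissible.

Condition (ii) allows a heavy voter to decide the outcome only when each side already has enough support. The following lemma shows that $W_k$ exists and nearly determines it. Put

$$\gamma_0=\Gamma_0=1,\qquad \gamma_r=1+\lfloor\gamma_{r-1}/\alpha\rfloor,\qquad \Gamma_r=1+\Gamma_{r-1}/\alpha.$$

**2.3. Lemma.** *The maximum defining $W_k$ is attained, and*

$$\max_{0\le r<k}\min\{k-r,\gamma_r\}\ \le\ W_k\ \le\ \max_{0\le r<k}\min\{k-r,\Gamma_r\}.$$

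**Proof.** We use the identity $1+1/\lambda=1/\alpha$. For the lower bound, let $W=\min\{k-r,\gamma_r\}$. Take $W$ weights equal to 1, then the weights $\gamma_1-\gamma_0,\dots,\gamma_r-\gamma_{r-1}$, and then zeros. For $0\le t\le r$, the first $W+t$ weights are integers with sum $W-1+\gamma_t$. Hence each side of an open split of $[W+t]$ has weight at least $\gamma_t$. For $t=r$ this is impossible, so no split of $[W+r]$, or of any longer initial segment, is open. For $t<r$, the next weight satisfies

$$w_{W+t+1}-1\le\gamma_t/\alpha-\gamma_t=\gamma_t/\lambda.$$

Since (ii) is trivial for weights equal to 1, these weights are admissible.

For the upper bound, take any admissible weights. Let $i$ be least with $w([i])\ge W$; it exists by (i). For $j\le i$ the split $(\emptyset,[j-1])$ is open, so $w_j\le1$. Thus $W\le i$. Put $u_t=w_i+\dots+w_{i+t}$. We claim that $\min\{W,u_t\}\le\Gamma_t$ for $0\le t\le k-i$. This holds for $t=0$, and we proceed by induction. If $u_{t-1}\ge W$, then $W\le\Gamma_{t-1}\le\Gamma_t$. Otherwise the split $(\{i,\dots,i+t-1\},[i-1])$ is open, and (ii) gives

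$$u_t\le u_{t-1}+1+u_{t-1}/\lambda\le\Gamma_t.$$

By (i), $u_{k-i}\ge W$. Therefore $W\le\min\{k-r,\Gamma_r\}$ for $r=k-i$.

Finally, since $W\le k$, lowering to $k$ any weight that exceeds $k$ preserves admissibility. Each condition in Definition 2.2 is a disjunction of weak inequalities, so the admissible choices with $1\le W\le k$ and all $w_j\le k$ form a nonempty compact set. □

The two bounds coincide when $1/\alpha$ is an integer. For every $\alpha$ they give $W_1=W_2=1$ and $W_3=2$. Since $\gamma_r\ge r+1$, we have $W_k\ge\lceil k/2\rceil$. Since also $\alpha^{-r}\le\gamma_r\le\Gamma_r\le\alpha^{-r}/(1-\alpha)$, it follows that

$$W_k=k-\log_{1/\alpha}k+O_\alpha(1).$$

We now show that the quota is the factor by which the vote divides the term $\lambda$ in the exponent in (1).

**2.4. Theorem.** *Suppose that $H$ has an Occam-algorithm with parameters $c$ and $\alpha$, and let $w_1,\dots,w_k$ be admissible for $W$. Given $n$, $\varepsilon$, $\delta$ and observations of any function in $H$ of complexity at most $n$, under any distribution, $k$ calls to the Occam-algorithm produce hypotheses whose vote has error at most $\varepsilon$ with probability at least $1-\delta$. The number of observations is at most*

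$$\frac{6k^2}{\varepsilon}\Big(d\,k^\lambda(6/\varepsilon)^{\lambda/W}+4\ln(4k/\delta)+2\Big).$$

*In particular, for fixed $k$ and $\alpha$ there is a randomized polynomial-time learner that outputs a vote of $k$ members of $H$ and has sample size*

$$O\big(\ln(1/\delta)/\varepsilon+d\,\varepsilon^{-1-\lambda/W_k}\big).$$

**Proof.** For $F\subseteq[k]$, consider the least $j$ at which one of $F\cap[j]$ and $[j]\setminus F$ has weight at least $W$. Such a $j$ exists by (i). Only one of the two sets changes at each step, so only one has reached $W$. Call $F$ *fatal* if it is $F\cap[j]$. The vote is correct at $x$ whenever $\{i:h_i(x)\ne f(x)\}$ is not fatal.

Let $b=(6/\varepsilon)^{1/W}>1$. For $0\le j\le k$ and $F\subseteq\{j+1,\dots,k\}$, define

$$\phi_j(F)=\max\{b^{-w(E)}:E\subseteq[j],\ E\cup F\text{ is fatal}\},$$

where the maximum of the empty set is 0. Then $\phi_0$ is the indicator of the fatal sets, and $\phi_k(\emptyset)\le b^{-W}=\varepsilon/6$. For $j\ge1$,

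$$\phi_j(F)=\max\{\phi_{j-1}(F),\ b^{-w_j}\phi_{j-1}(F\cup\{j\})\}.\tag{2}$$

Put

$$\Delta_j(F)=\max\{0,\ \phi_{j-1}(F\cup\{j\})-\phi_{j-1}(F)\},\qquad \mu_j=\min\{1,\ b^{-\lambda(w_j-1)}\}.$$

We claim that

$$\Delta_j(F)\le b^{w_j}\phi_j(F)\qquad\text{and}\qquad\Delta_j(F)\le\mu_j.\tag{3}$$

The first inequality follows from (2). For the second, suppose that $\Delta_j(F)>0$, and let $E\subseteq[j-1]$ attain the maximum defining $\phi_{j-1}(F\cup\{j\})$. Then $E\cup F\cup\{j\}$ is fatal. The set $E\cup F$ is not fatal, for otherwise $\phi_{j-1}(F)\ge b^{-w(E)}$. These two sets have the same intersection with $[j-1]$, so the split $(E,[j-1]\setminus E)$ must be open. By (ii), $\Delta_j(F)\le b^{-w(E)}\le\mu_j$, which proves (3).

The hypotheses are constructed in the order $h_k,\dots,h_1$, the reverse of the order of voting. When $h_k,\dots,h_{j+1}$ are known, let

$$F_j(x)=\{i>j:h_i(x)\ne f(x)\},\qquad \Phi_j=\mathbf E\,\phi_j(F_j(x)).$$

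The set $F_j(x)$ can be computed from an observation. Obtain $h_j$ from Lemma 2.1, using fresh observations, failure probability $\delta/k$, and

$$\omega(x)=\frac{\Delta_j(F_j(x))}{\mu_j},\qquad p=\frac{b^{-w_j}}{k},\qquad \tau=\frac{\varepsilon}{6k\mu_j}.$$

By (3), $0\le\omega\le1$. With probability at least $1-\delta$, all $k$ applications succeed. In that case (2) and (3) give

$$\Phi_{j-1}\le\Phi_j+\mu_j\,\mathrm{err}_\omega(h_j)\le\Big(1+\frac1k\Big)\Phi_j+\frac{\varepsilon}{6k}.$$

The error of the vote is therefore at most $\Phi_0\le e(\Phi_k+\varepsilon/6)<\varepsilon$.

Since $\mu_j\le1$ and $\mu_jb^{\lambda w_j}\le b^\lambda$, each application uses at most

$$\frac{6k}{\varepsilon}\big(d(kb)^\lambda+4\ln(4k/\delta)+2\big)$$

observations. Summing over the $k$ applications completes the proof. □

The case $k=1$ is (1). For $\alpha=1/2$, the exponent of $1/\varepsilon$ is as follows.

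| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| equal weights | 2 | 2 | 3/2 | 3/2 | 4/3 | 4/3 | 5/4 | 5/4 | 6/5 |
| optimal weights | 2 | 2 | 3/2 | 4/3 | 4/3 | 5/4 | 6/5 | 7/6 | 8/7 |

For example, when $k=4$ the weights are $1,1,1,2$ and the quota is 3. With two values in the range, the heavy hypothesis $h_4$ is followed unless the three light ones unanimously oppose it.

The vote need not belong to $H$, and it need not agree with every observation. Suppose, however, that the range is $\{0,1\}$ and that codes for $h\wedge h'$ and $h\vee h'$ can be computed in polynomial time from codes for $h$ and $h'$. The vote is a nonconstant monotone function of its $k$ inputs, so for fixed $k$ it can be converted into a member of $H$ in polynomial time. For such a class, an Occam-algorithm yields, for every fixed $\eta>0$, a polynomial-time learner with output in $H$ and sample size $O(\ln(1/\delta)/\varepsilon+d\,\varepsilon^{-1-\eta})$.

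We close this section by comparing Theorem 2.4 with earlier work. The refinements of [4] in [5] and [10] replace code length by Vapnik–Chervonenkis dimension and by Kolmogorov complexity. They do not reduce the exponent in (1) under the present hypothesis. Filtering observations to train a vote is due to Schapire [13], and choosing the filter by backward induction on a potential is due to Freund [7]. Our proof uses both ideas, and its equal-weight case, with quota $\lceil k/2\rceil$, is essentially an accounting of their method. What is new is condition (ii), the larger quota that it permits, and the optimality of that quota.

If the number of hypotheses is unrestricted, fewer observations suffice. For the range $\{0,1\}$, an Occam-algorithm run on $O(d)$ observations is a weak learner with constant advantage and $2^{O(d)}$ possible outputs. The booster of Larsen and Ritzert [9] then needs only $O((d+\ln(1/\delta))/\varepsilon)$ observations. Its number of hypotheses grows with $1/\varepsilon$, as does the logarithmic number used by Høgsgaard [8]. Rawal and Zhivotovskiy [11] show that three consistent hypotheses give the optimal sample size when they come from a class of fixed dimension. For $\alpha>0$ the set of possible outputs grows with the sample, and the next section shows that no fixed number then suffices in general.

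## 3. The limit of the Razor

We assume that there are one-way functions secure against polynomial-size circuits. By Rompel's theorem [12], there is then a polynomial-time signature scheme with the following properties. With security parameter $\kappa$, the messages are the integers $0\le t<2^\kappa$ and a special symbol $*$. Verification keys and signatures have length $R=R(\kappa)\ge\kappa$, a polynomial. Verification is deterministic and accepts all honestly produced signatures. A polynomial-size adversary that is given the verification key, and may request signatures, has negligible probability of producing an accepted signature on a message that it did not request.

Fix rational $c\ge1$ and $0<\alpha<1$. We construct a class of $\{0,1\}$-valued functions on binary strings. Its hypotheses will make errors of two kinds. Errors of the first kind are independent from one hypothesis to another and become rarer as the code grows. Errors of the second kind are shared among hypotheses and become more frequent as the code grows.

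A *key* is a triple $K=(\kappa,n,v)$, where $v$ is a string of length $R$, used as a verification key, and $3\kappa N\le n<2^\kappa$. Here $N=N(\kappa)$ is a fixed polynomial, large enough for the encodings below. A *$K$-point* is an $N$-bit string encoding a tuple

$$(K,t,\sigma,z_1,\dots,z_R,y).$$

In this tuple $0\le t<2^\kappa$ is the *cell* of the point, $\sigma$ is a signature on $t$ accepted under $v$, each $z_r$ is a monic polynomial of degree $\kappa$ over $\mathrm{GF}(2^r)$, and $y\in\{0,1\}$.² Let $f_K$ equal $y$ on $K$-points and 0 elsewhere. Put

$$B=\frac{n^c}{3N}\ge\kappa,\qquad L_r=\big\lfloor B\,(2^{r-1}B/\kappa)^\lambda\big\rfloor\ge\kappa\quad(1\le r\le R).$$

The class $H$ has three kinds of codes.

1. A one-bit code denotes the zero function.
2. An *exact code* consists of $K$ and an accepted signature on $*$, padded to $n$ bits. It denotes $f_K$.
3. A *list code* $(K,r,a,\Lambda)$ consists of $K$, an integer $1\le r\le R$, an element $a\in\mathrm{GF}(2^r)$, and a set $\Lambda$ of $K$-points. Its length is $N(|\Lambda|+1)$. A cell $t$ is *locked* if $1\le t\le L_r$ and no member of $\Lambda$ lies in it. The code denotes the function that differs from $f_K$ exactly at those $K$-points outside $\Lambda$ that satisfy $z_r(a)=0$ or lie in a locked cell.

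All codes can be evaluated in polynomial time.

**3.1. Lemma.** *The class $H$ has a deterministic Occam-algorithm with parameters $c$ and $\alpha$.*

**Proof.** Consider a sample of size $s$ that is consistent with some code. If all labels are 0, output the one-bit code. Otherwise a point with label 1 determines the key $K$ of every consistent code. Strings that are not $K$-points have label 0 and may be ignored. Call a $K$-point of the sample *plain* if its label equals its bit $y$.

For given $r$ and $a$, form $\Lambda_{r,a}$ as follows. Take all plain points with $z_r(a)=0$. Then add one plain point from each cell $1\le t\le L_r$ that contains a plain point and is not yet represented. The code $(K,r,a,\Lambda_{r,a})$ is correct on every plain point.

Suppose that some code $(K,r,a,\Lambda)$ is consistent with the sample. Then $\Lambda$ contains all plain points with $z_r(a)=0$, and it meets every cell $1\le t\le L_r$ that contains a plain point. Hence $|\Lambda|\ge|\Lambda_{r,a}|$. A sample point that is not plain either has $z_r(a)=0$ or lies in a cell locked under $\Lambda$. Such a cell contains no plain point, so it is also locked under $\Lambda_{r,a}$. Thus $(K,r,a,\Lambda_{r,a})$ is consistent as well.

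For each $r$, it suffices to try the at most $\kappa s$ roots of the polynomials $z_r$ in the sample, together with one other value of $a$ if there is one. A shortest consistent list code, if any exists, can therefore be found in polynomial time. When $s\ge2^R$, the algorithm also tries every string as a signature on $*$. This finds a consistent exact code if there is one, and takes polynomial time because $n<2^R\le s$. The algorithm outputs the shortest consistent code it has found.

The required length bound is immediate if a shortest code of the target is a list code, or if $s\ge2^R$. In the remaining case that code is exact, all $K$-points in the sample are plain, and $s<2^R$. Let $r$ be the least positive integer with $2^r\ge\kappa s^{1-\alpha}/B$. Then $r\le R$. By averaging, some $a$ is a root of $z_r$ for at most $\kappa s/2^r\le Bs^\alpha$ sample points. If $r>1$, the minimality of $r$ gives $L_r\le Bs^\alpha$, so $|\Lambda_{r,a}|\le2Bs^\alpha$. If $r=1$, then $|\Lambda_{r,a}|\le s\le2Bs^\alpha$ directly. In both cases the code is consistent and has length at most $3NBs^\alpha=n^cs^\alpha$. □

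Call a randomized algorithm a *$k$-hypothesis learner* if its output consists of $k$ codes $h_1,\dots,h_k$ of $H$ and a function $g:\{0,1\}^k\to\{0,1\}$. Its prediction at $x$ is $g(h_1(x),\dots,h_k(x))$. It may obtain the codes in any manner and may choose $g$ after seeing the sample.

**3.2. Theorem.** *Assume that one-way functions secure against polynomial-size circuits exist, and let $H$ be the class above. Fix $k\ge1$ and $\beta,\eta>0$, and put $\varepsilon=n^{-\beta}$. Consider any $k$-hypothesis learner that runs in time polynomial in $n$ and the length of its sample, and uses*

$$m\le n^{-\eta}\,d\,\varepsilon^{-1-\lambda/W_k}$$

*observations. For all large $n$ there are a target in $H$ of complexity at most $n$ and a distribution on which its error exceeds $\varepsilon$ with probability $1-o(1)$.*

**Proof.** Write $W=W_k$. We may suppose that $m\ge1$, since a learner that uses no observations can be given one by decreasing $\eta$. Choose $\xi>0$ so small that $\kappa=\lceil n^\xi\rceil$ satisfies $3\kappa N\le n$ and $(6\kappa N)^{1+\lambda}\le n^{\eta/2}$ for large $n$. Then

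$$L_r\ge\tfrac12B\,(B/2\kappa)^\lambda\,2^{\lambda r}\ge\Big(\frac{n^c}{6\kappa N}\Big)^{1+\lambda}2^{\lambda r}\ge n^{-\eta/2}d\,2^{\lambda r}.\tag{4}$$

Generate a verification key $v$, put $K=(\kappa,n,v)$, and sign each of $*,0,1,\dots,2m$ once. The target is $f_K$. Under $P$, the cell is 0 with probability $1/2$ and is otherwise uniform on $[2m]$. The point carries the chosen signature for its cell, and $z_1,\dots,z_R,y$ are uniform and independent of each other and of the cell. Call a cell *vacant* if no observation lies in it. With probability $1-o(1)$, both of the following hold.

(a) The learner outputs no exact code with key $K$, and no list code with key $K$ whose list meets a vacant cell.

(b) For every $r$, at least half of the cells $1,\dots,\min\{L_r,2m\}$ are vacant.

Indeed, an adversary can generate the sample while requesting signatures only for the cells that occur in it, so a failure of (a) yields a forgery. Statement (b) is automatic when $L_r\ge2m$. Otherwise, the number of observations in the first $L_r$ cells is binomial with mean $L_r/4$. By Chernoff's bound it exceeds $L_r/2$ with probability at most $e^{-L_r/12}\le e^{-\kappa/12}$, and there are only $R$ values of $r$.

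Fix an outcome satisfying (a) and (b). It suffices to show that the error exceeds $\varepsilon$, for averaging then gives a fixed key and fixed signatures on which the learner fails with probability $1-o(1)$.

Codes that do not have key $K$ vanish on the support of $P$ and can be absorbed into $g$. Each point has probability at most $2^{-\kappa}$, so the members of the output lists have total probability $o(\varepsilon)$. Let $Y$ be the set of $K$-points whose cell is 0 or vacant. By (a), each remaining code $(K,r,a,\Lambda)$ agrees on $Y\setminus\Lambda$ with $(K,r,a,\emptyset)$. Up to a term $o(\varepsilon)$, the learner's error is therefore at least the error on $Y$ of a Boolean function of the codes

$$(K,r_j,a_j,\emptyset),\qquad j=1,\dots,l,$$

where $0\le l\le k$, the pairs $(r_j,a_j)$ are distinct, and $r_1\le\dots\le r_l$.

The $j$th of these codes is wrong exactly when $1\le t\le L_{r_j}$ or the event $Z_j=\{z_{r_j}(a_j)=0\}$ occurs. The values of a random monic polynomial of degree $\kappa$ at up to $\kappa$ distinct arguments are independent and uniform. Since $l\le\kappa$ for large $n$, the events $Z_j$ are independent, and $P(Z_j)=2^{-r_j}$. They are also independent of $t$ and $y$.

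For $F\subseteq[l]$, write $\bar F=[l]\setminus F$. Let $q(F)$ be the probability that $x\in Y$ and that exactly the codes indexed by $F$ are wrong. This event is independent of $y$. Moreover, the codes give the same predictions when $y=0$ and the wrong set is $F$ as when $y=1$ and the wrong set is $\bar F$. Hence every Boolean function of them has error on $Y$ at least

$$\tfrac12\sum_{F\subseteq[l]}\min\{q(F),q(\bar F)\}.\tag{5}$$

For large $n$, define $b>1$ and weights $w_j$ by

$$b^{-W}=2^{k+3}\varepsilon,\qquad b^{w_j}=2^{r_j}.$$

Call $G\subseteq[l]$ *light* if $w(G)\le W$. Counting only cell 0, we see that every light set satisfies

$$q(G)\ge\tfrac12\,b^{-w(G)}\,2^{-k}\ge4\varepsilon.\tag{6}$$

We will find a family $\mathcal F$ of sets with light complements such that $\sum_{F\in\mathcal F}q(F)\ge4\varepsilon$. By (6), the quantity (5) is then at least

$$\tfrac12\sum_{F\in\mathcal F}\min\{q(F),4\varepsilon\}\ge2\varepsilon,$$

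which will prove the theorem.

Choose a quota $W'>W$ smaller than the weight of every set that is not light. A split is open for $W'$ exactly when both of its sides are light. The weights $w_1,\dots,w_l$ are not admissible for $W'$, since otherwise appending zeros would contradict the definition of $W_k$.

If condition (i) fails, there is a split $(E,G)$ of $[l]$ into light sets. By (6), we may take $\mathcal F=\{E\}$.

If condition (ii) fails, there are an index $j$ and a split $(E,G)$ of $[j-1]$ into light sets with $w(E)<\lambda(w_j-1)$. Let $\mathcal F$ consist of all subsets of $[l]$ containing $E\cup\{j,\dots,l\}$. Their complements lie in $G$ and so are light. The wrong set belongs to $\mathcal F$ whenever the cell is vacant, $1\le t\le L_{r_j}$, and $Z_i$ occurs for all $i\in E$. By (b) and (4),

$$\sum_{F\in\mathcal F}q(F)\ \ge\ \frac{\min\{L_{r_j},2m\}}{8m}\,b^{-w(E)}\ \ge\ \min\Big\{\frac{n^{-\eta/2}d\,b^\lambda}{8m},\ \frac{b^{-W}}4\Big\}.$$

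The second term is at least $4\varepsilon$ by the definition of $b$. By the bound on $m$, the first is at least $\varepsilon\,n^{\eta/2}\,2^{-3-(k+3)\lambda/W}$, which exceeds $4\varepsilon$ for large $n$. □

Taking $\beta$ large, we see that no polynomial-time $k$-hypothesis learner for $H$ has sample size $O(n^C\varepsilon^{-\theta})$, at constant confidence, with $\theta<1+\lambda/W_k$, whatever the value of $C$. Taking $\beta$ small excludes $C<c/(1-\alpha)$, whatever the value of $\theta$. Thus both exponents in Theorem 2.4 are optimal under the stated assumption. The obstacle is computational: a shortest consistent code would have error at most $\varepsilon$ after $O((n+\ln(1/\delta))/\varepsilon)$ observations [4].

Gaps between the sample sizes of efficient and unrestricted learners were established from cryptographic assumptions by Decatur, Goldreich and Ron [6] and by Servedio [14]. Placing signatures in the examples is a device of Angluin and Kharitonov [1]. Independent errors appear in Freund's lower bound on the number of voters [7], and errors concentrated on unobserved points appear in lower bounds for consistent learners [2]. Our construction combines these ideas within a class that has an Occam-algorithm.

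## 4. Open problems

Theorems 2.4 and 3.2 agree on the exponents for every fixed $k$, but they leave a factor $n^\eta$ between the bounds. Can it be removed under the same assumption? What is the correct bound when $k$ grows with $1/\varepsilon$, so that the factor $k^{2+\lambda}$ in Theorem 2.4 matters? It would also be of interest to have a closed form for $W_k$ when $1/\alpha$ is not an integer. Finally, the class in Section 3 was built for the purpose. Does a natural class exhibit the same hierarchy of exponents, and can the hierarchy be derived from the assumption $\mathrm{NP}\ne\mathrm{RP}$ alone?

---

¹ We count arithmetic on real parameters and tosses of biased coins as single steps. Rounding the positive values of $\omega$ up to powers of $1/2$, and halving $p$, changes only constant factors for fixed $\alpha$.

² The fields $\mathrm{GF}(2^r)$ can be constructed in deterministic polynomial time [15], and the roots of polynomials over them can be found in deterministic polynomial time [3].
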